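# A Cube-Root Law for the Trajectory Length of the Non-feasible Gradient Projection Network on Linearly Constrained Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The non-feasible gradient projection neural network of Barbarosou and Maratos has a gain $\mu$ for the cost and a gain $\rho$ for the constraints. We ask how far its state travels, and how this depends on $\gamma=\mu/\rho$. For a continuously differentiable convex cost with linear equality constraints and at least one minimizer, every trajectory is shown to have finite length. Its component parallel to the feasible set has length at most $(2\sqrt3\,R\kappa)^{1/3}$, up to terms of lower order as $\kappa/R^2\to\infty$. Here $R$ is the diameter of that component, and $\kappa$ is $\gamma$ times the oscillation of a directional derivative of the cost along the trajectory. The exponent $1/3$ is optimal in every dimension, and no smaller leading constant is valid in all dimensions. For a fixed problem with a bounded set of minimizers and a fixed initial point, the length is $O(\gamma^{1/3})$. An example attains this order up to a logarithmic factor.**

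***Index Terms*—Recurrent neural networks, convex optimization, gradient projection, trajectory length, self-contracted curves.**

## I. Introduction

Tanabe [1] and Yamashita [2] studied differential equations which combine a projected cost gradient with a Newton correction of the constraints. Barbarosou and Maratos [3] gave the two terms separate gains and realized the system as a recurrent network, the non-feasible gradient projection neural network (NFGPNN). Closely related systems are now used as null space gradient flows [4] and landing methods [5]. For convex costs and linear constraints, it is proven in [3] that every solution is bounded and that its limit points are minimizers. This does not say how much the state may oscillate on the way. The natural measure of such oscillation is the length of the trajectory.

A first class of length estimates rests on the Łojasiewicz inequality. It applies to analytic costs and, by Kurdyka's theorem [6], to costs definable in an o-minimal structure. Daniilidis and Drusvyatskiy [7] extended this theory to points swept by moving definable sets. General convex costs need not satisfy any inequality of this type [8].

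A second class uses convexity alone. Manselli and Pucci [9] proved that the length of a steepest descent curve of a convex function is at most its diameter times a constant depending on the dimension. The property responsible for this is called self-contractedness [10], [11]. Quantitative versions are given in [12], and the result fails in infinite dimensions [13]. These results cover NFGPNN when the initial point is feasible.

From a non-feasible initial point, the network performs gradient descent on a moving affine space. The cost need not decrease, and the trajectory need not be self-contracted. When $\mu/\rho$ is large, the state tries to follow the minimizers of the cost on the moving space. Bolte and Pauwels [8] showed that related paths of minimizers can have infinite length, even for smooth convex data. This leads to the question studied here: *is the trajectory of the network always of finite length, and how fast can its length grow with $\mu/\rho$?*

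We consider the problem

$$\text{(CP)}\qquad \min_{x\in\mathbb R^n}\{f(x):\ A^{\mathrm T}x=b\},$$

where $f$ is convex and continuously differentiable and a minimizer exists. We first show that every trajectory has finite length, by adding one coordinate which makes it self-contracted. The resulting bound grows like the square root of $\mu/\rho$. The main result is that, for trajectories of bounded diameter, the correct order is the *cube root*. The leading constant in our bound does not depend on the dimension. Real-analytic strongly convex costs attain it asymptotically within the factor $(1+2/k^2)^{-1/6}$, where $k$ is the dimension of the feasible set. To our knowledge, neither the finiteness of the length nor this law has been obtained before.

Section II puts the network in a reduced form and derives the basic inequality. Section III contains the length estimates and their sharpness. Examples are given in Section IV, conclusions in Section V, and the longer proofs in the Appendix.

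## II. Reduced Form of the Neural Network

For problem (CP), the network is [3, eq. (17)]

$$\dot x=-\mu P\nabla f(x)-\rho A(A^{\mathrm T}A)^{-1}(A^{\mathrm T}x-b),\qquad x(0)=x_o, \tag{1}$$

where $\mu,\rho>0$ and $P=I-A(A^{\mathrm T}A)^{-1}A^{\mathrm T}$. We put $\gamma=\mu/\rho$ and $k=n-m$. The hypotheses are those of [3, Theorem 2].

*Assumption 1:* (a) $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. (b) The $n\times m$ matrix $A$ has rank $m$, with $1\le m<n$. (c) Problem (CP) has a minimizer.

Let $\bar x=A(A^{\mathrm T}A)^{-1}b$ and $d=A(A^{\mathrm T}A)^{-1}(A^{\mathrm T}x_o-b)$. Thus $\|d\|$ is the distance of $x_o$ from the feasible set. With $u=Px$ and $s=e^{-\rho t}$, equation (1) is equivalent to

$$x=\bar x+u+sd,\qquad \dot u=-\mu P\nabla f(x),\qquad u(0)=Px_o. \tag{2}$$

The first assertion below is essentially contained in [3]. We include a short proof.

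*Lemma 1:* Under Assumption 1, the solution of (1) is unique, is defined for all $t\ge0$, and is bounded. If the set of minimizers is bounded, the bound can be chosen independently of $\mu$ and $\rho$.

*Proof:* Local existence follows from Peano's theorem. Two solutions with the same initial point differ only in $u$, and their distance is nonincreasing because $\nabla f$ is monotone. This gives uniqueness.

Let $x^*=\bar x+u^*$ be a minimizer. By convexity,

$$\tfrac12\tfrac{d}{dt}\|u-u^*\|^2\le\mu\,[f(x^*+sd)-f(x)]. \tag{3}$$

Since $P\nabla f(x^*)=0$, we have $f(x)\ge f(x^*)+s\,d^{\mathrm T}\nabla f(x^*)$. Also $f(x^*+sd)\le f(x^*)+s[f(x^*+d)-f(x^*)]$. The right side of (3) is therefore at most a constant times $e^{-\rho t}$. Hence the solution is bounded and extends to infinite time.

Now let the set of minimizers be bounded, and put $c=\max_{0\le s\le1}f(x^*+sd)$. The closed convex set of pairs $(u,s)$ with $A^{\mathrm T}u=0$, $0\le s\le 1$ and $f(\bar x+u+sd)\le c$ has no nonzero recession direction, so it is bounded. It does not depend on the gains, and outside it the right side of (3) is negative. □

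We study the length $\ell=\int_0^\infty\|\dot u\|\,dt$. By (2), the length of $x(t)$ lies between $\ell$ and $\ell+\|d\|$. Define

$$q=\gamma\,d^{\mathrm T}\nabla f(x),\qquad \kappa=\sup_{t\ge0}q-\inf_{t\ge0}q,\qquad R=\sup_{t,t'\ge0}\|u(t)-u(t')\|. \tag{4}$$

Both $R$ and $\kappa$ are finite by Lemma 1. For a feasible initial point, $\kappa=0$.

It is convenient to parametrize the trajectory by the square root of the relative constraint violation,

$$\sigma=e^{-\rho t/2}\in(0,1].$$

We write $u(\sigma)$ and $q(\sigma)$ accordingly, and a prime on $u$ denotes $d/d\sigma$. For an interval $J\subset(0,1]$ of length $|J|$, let $\ell(J)=\int_J\|u'\|\,d\sigma$. Equation (2) becomes

$$x=\bar x+u+\sigma^2d,\qquad \tfrac{\sigma}{2}\,u'=\gamma P\nabla f(x). \tag{5}$$

*Lemma 2:* Under Assumption 1, for $0<\alpha\le\sigma\le1$,

$$\frac12\frac{d}{d\sigma}\|u(\sigma)-u(\alpha)\|^2\ \ge\ \int_\alpha^\sigma\frac{\tau}{\sigma}\Big[\|u'(\tau)\|^2-4\big(q(\sigma)-q(\tau)\big)\Big]d\tau. \tag{6}$$

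*Proof:* Let $E(\sigma)=\gamma f(x(\sigma))$. By (5), $dE/d\sigma=\frac\sigma2\|u'\|^2+2\sigma q$. The gradient inequality for $f$ at $x(\sigma)$ gives

$$E(\alpha)\ge E(\sigma)-\tfrac\sigma2\,u'(\sigma)^{\mathrm T}\big(u(\sigma)-u(\alpha)\big)-q(\sigma)(\sigma^2-\alpha^2).$$

Write $E(\sigma)-E(\alpha)$ and $\sigma^2-\alpha^2$ as integrals over $[\alpha,\sigma]$, and multiply by $2/\sigma$. □

*Remark 1:* Inequality (6) is a form of the classical evolution variational inequality for convex gradient flows [14]. Such inequalities are known to yield fractional time regularity of the velocity [15]. The feature of NFGPNN used here is that the constraint violation decays along a fixed ray. The moving cost is therefore *jointly* convex in $(u,s)$, and its motion enters (6) only through the scalar function $q$.

## III. Length Estimates

### A. Finite Length

A curve $z(t)$ is *self-contracted* if $\|z(t_2)-z(t_3)\|\le\|z(t_1)-z(t_3)\|$ whenever $t_1\le t_2\le t_3$. We use the following theorem [9], [11]: for each $p$ there is a constant $C_p$ such that every bounded self-contracted curve in $\mathbb R^p$ has length at most $C_p$ times its diameter.

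*Theorem 1:* Let Assumption 1 hold. Then the curve $t\mapsto\big(u(t),\,2\sqrt\kappa\,e^{-\rho t/2}\big)$ is self-contracted, and for every interval $J\subset(0,1]$,

$$\ell(J)\le C_{k+1}\sqrt{R^2+4\kappa|J|^2}. \tag{7}$$

In particular, every solution of (1) has finite length and converges to a minimizer of (CP).

*Proof:* The right side of (6) is at least $-4\kappa(\sigma-\alpha)$. Hence

$$\|u(\sigma)-u(\alpha)\|^2+4\kappa(\sigma-\alpha)^2$$

is nondecreasing in $\sigma$ for $\sigma\ge\alpha$. Since $\sigma$ decreases with time, this is the asserted self-contractedness. The lifted curve lies in a space of dimension $k+1$, and (7) follows from the theorem quoted above.

Taking $J=(0,1]$ shows that $x(t)$ converges to a feasible point $x_\infty$. Then $\dot u$ converges to $-\mu P\nabla f(x_\infty)$, which must vanish because $u$ is bounded. Hence $x_\infty$ is a minimizer. □

*Remark 2:* Theorem 1 needs neither a Lipschitz gradient nor a growth condition, and it cannot be deduced from an exponential convergence rate. The rate stated for strictly convex costs in [3, Corollary 3.1] needs an additional hypothesis, such as the second order sufficient condition of [3, Theorem 3]. For $f=x_1^4+x_2^2$ with the constraint $x_2=0$, the variable $x_1$ decays only like $t^{-1/2}$.

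### B. The Cube-Root Law

The proof of Theorem 1 estimates $q(\sigma)-q(\tau)$ by $\kappa$ at every pair of points. This is wasteful, because a bounded function cannot keep increasing by its full oscillation. If (6) is averaged over a sliding window, these differences telescope. This is the content of part (b) below.

*Lemma 3:* Let Assumption 1 hold.

(a) For $0<\alpha<\beta\le1$,

$$\int_\alpha^\beta\tau\ln\frac\beta\tau\,\|u'(\tau)\|^2d\tau\le\frac{R^2}2+2\kappa(\beta-\alpha)^2. \tag{8}$$

(b) For $0<\delta\le1/2$,

$$\int_\delta^{1-\delta}\frac{\tau}{\tau+\delta}\,\|u'(\tau)\|^2d\tau\le\frac{R^2}{\delta^2}+\frac43\kappa\delta. \tag{9}$$

*Proof:* See the Appendix. □

Optimizing the window width $\delta$ leads to the main result.

*Theorem 2:* Under Assumption 1, every solution of (1) satisfies

$$\ell\ \le\ \big(2\sqrt3\,R\kappa\big)^{1/3}+15\,R^{2/3}\kappa^{1/6}+20\,C_{k+1}R. \tag{10}$$

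*Proof:* See the Appendix. □

For $\kappa=0$, inequality (10) is the Manselli–Pucci estimate up to a constant. The dimension enters only through the last term. As $\kappa/R^2\to\infty$ with $k$ fixed, the first term dominates.

*Corollary 2.1:* Let Assumption 1 hold.

(a) If $\nabla f$ is Lipschitz with constant $L$ and the trajectory $x(t)$ has diameter $\Delta$, then its length is at most $C\Delta(1+\gamma L)^{1/3}$, where $C$ depends only on $k$.

(b) Fix $f,A,b,x_o$, and let the set of minimizers be bounded. Then, as $\gamma\to\infty$, we have $\ell=O(\gamma^{1/3})$ and, for each fixed $T>0$,

$$\rho\int_{T/\rho}^\infty\|P\nabla f(x(t))\|^2dt=O(\gamma^{-4/3}). \tag{11}$$

*Proof:* For (a), use $R\le\Delta$, $\|d\|\le\Delta$ and $\kappa\le\gamma L\Delta^2$ in (10).

For (b), Lemma 1 gives $R=O(1)$ and $\kappa=O(\gamma)$, so the first claim follows from (10). By (5), the left side of (11) equals

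$$\frac1{2\gamma^2}\int_0^{e^{-T/2}}\tau\|u'(\tau)\|^2d\tau.$$

Take $\delta=\gamma^{-1/3}$, so that $e^{-T/2}\le1-\delta$ for large $\gamma$. By (9), the integral over $[\delta,1-\delta]$ is $O(\gamma^{2/3})$. By (8) with $\beta=2\delta$ and $\alpha\to0$, the integral over $(0,\delta]$ is $O(\gamma^{1/3})$. □

The quantity in (11) measures how well the network tracks optimality on the moving affine space. The usual argument, which differentiates $f$ along the solution, gives only $O(\gamma^{-1})$ for it.

### C. Sharpness

Fix $A$ and $b$ as in Assumption 1, a non-feasible initial point, and the gains. For $R_0,K>0$, let $\mathcal L(R_0,K)$ be the supremum of $\ell$ over all real-analytic strongly convex costs whose solution satisfies $R\le R_0$ and $\kappa\le K$.

*Theorem 3:* For every $k\ge1$ and $R_0>0$,

$$\Big(1+\frac2{k^2}\Big)^{-1/6}\le\liminf_{K\to\infty}\frac{\mathcal L(R_0,K)}{(2\sqrt3R_0K)^{1/3}}\le\limsup_{K\to\infty}\frac{\mathcal L(R_0,K)}{(2\sqrt3R_0K)^{1/3}}\le1. \tag{12}$$

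*Proof:* See the Appendix. □

Thus the exponent $1/3$ is optimal in every dimension, and $2\sqrt3$ is the smallest constant which works in all dimensions. The left side of (12) exceeds $0.83$ for $k=1$ and $0.98$ for $k=5$. In the construction, each coordinate moves back and forth, and the $k$ coordinates reverse direction in turn. The idea of building a convex cost around a prescribed curve has been used, for other purposes, in [8] and [16].

## IV. Examples

In all three examples $n=2$ and the constraint is $x_2=0$. The initial point has $x_2=1$, so that $x=(u,s)$. We use the normalized time $T=\rho t$. Then $s=e^{-T}$ and $du/dT=-\gamma\,\partial f/\partial u$.

*Example 1:* The costs in Theorem 3 change with $K$. Here we give a *single* convex cost, with a Lipschitz gradient and a bounded set of minimizers, for which

$$\ell\ge\gamma^{1/3}(\ln\gamma)^{-5/3}-3\qquad\text{for all }\gamma>e^3. \tag{13}$$

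For $s>0$, put $\phi(s)=e^{1/s}$ and $a(s)=\sin\phi(s)$. Let $\theta\ge0$ be a smooth function which equals $s^2e^{-1/s}=1/|\phi'(s)|$ on $(0,1]$ and vanishes for $s\le0$ and $s\ge2$. Let $\psi(u,s)=\theta(s)^2(u-a(s))^2$ for $s>0$, and $\psi=0$ otherwise.

The functions $\theta',\theta'',\theta a'$ and $\theta^2a''$ are bounded on $s>0$. Hence $\psi$ is continuously differentiable, and for $|u|\le4$ and $s\ne0$,

$$\psi_{uu}=2\theta^2,\qquad\psi_{us}=O(\theta),\qquad\psi_{ss}=O(1).$$

Take a smooth function $\chi$ which equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Define

$$f(u,s)=\chi(u)\psi(u,s)+M\big[s^2+\max(|u|-2,0)^2\big].$$

For a sufficiently large constant $M$, the Hessian is bounded and positive semidefinite away from the lines $s=0$ and $u=\pm2$. Since $f$ is continuously differentiable, it is convex with a Lipschitz gradient. The set of minimizers is $[-2,2]\times\{0\}$.

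Start from $(a(1),1)$. Then $du/dT=-2\gamma\theta^2(u-a)$, and $u$ remains in $[-1,1]$. The error $y=u-a(s)$ satisfies

$$dy/dT=-2\gamma\theta^2y+s\,a'(s),\qquad|s\,a'(s)|\le s/\theta .$$

It follows that $|y|\le1/2$ as long as $\gamma\theta^3\ge s$. This holds for $s\ge s_\gamma$, where $s_\gamma\in(0,1)$ solves $\gamma s^5e^{-3/s}=1$. That equation gives $s_\gamma\ge3/\ln\gamma$ and

$$\phi(s_\gamma)=\gamma^{1/3}s_\gamma^{5/3}\ge3^{5/3}\gamma^{1/3}(\ln\gamma)^{-5/3}.$$

While $s$ decreases from $1$ to $s_\gamma$, the function $a$ passes between $-1$ and $1$ at least $\phi(s_\gamma)/\pi-3$ times. Each passage adds at least $1$ to $\ell$. This proves (13).

These passages are completed by normalized time $\ln\ln\gamma$, and only boundedly many of them begin before a fixed $T$. By the Cauchy–Schwarz inequality, the left side of (11) is at least $\gamma^{-4/3-o(1)}$. Both exponents in Corollary 2.1(b) are therefore optimal.

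*Example 2:* Convexity on each of the moving affine spaces does not suffice. For $N\ge1$, take $\gamma=N^2$ and $f(u,s)=N^{-1}us\cos(Ns)$, which is linear in $u$. The solution starting from $(\sin N,1)$ is $u=\sin(Ns)$. It has $R\le2$, $\kappa\le4N^2$ and $\ell\ge2N/\pi-2$. The length thus grows like $\sqrt\kappa$, although the diameter stays bounded.

*Example 3:* The diameter in Corollary 2.1(a) cannot be replaced by the initial distance from the minimizer. For $\gamma\ge1$, take $f(u,s)=\frac12(\gamma^{-1/2}u-s)^2$, so that $L\le2$. Start from $(0,1)$, which is at distance $1$ from the unique minimizer. The solution is $u=\sqrt\gamma\,Te^{-T}$. It makes a single large excursion, with $\ell=2R=2\sqrt\gamma/e$.

## V. Conclusions

For a continuously differentiable convex cost with linear equality constraints and at least one minimizer, every trajectory of NFGPNN has finite length. Raising the cost gain relative to the constraint gain can make the state oscillate more. For a fixed problem with a bounded set of minimizers and a fixed initial point, the length grows at most like the cube root of the gain ratio, and this exponent cannot be lowered.

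The best leading constant valid in all dimensions has been determined. For a fixed dimension, the best constant is determined only within the factor in (12). For a single cost, a logarithmic gap remains between Corollary 2.1(b) and Example 1.

## Appendix

*Proof of Lemma 3:* Integration of (6) over $\sigma\in[\alpha,\beta]$ gives

$$\frac{R^2}{2}\ge\iint_{\alpha<\tau<\sigma<\beta}\frac\tau\sigma\Big[\|u'(\tau)\|^2-4\big(q(\sigma)-q(\tau)\big)\Big]d\tau\,d\sigma. \tag{14}$$

(a) Use $\frac\tau\sigma(q(\sigma)-q(\tau))\le\kappa$ in (14), and integrate the first term with respect to $\sigma$. This yields (8).

(b) Put $\beta=\alpha+\delta$ in (14), and integrate over $\alpha\in(0,1-\delta)$. Let $y=\sigma-\tau$. For fixed $y\in(0,\delta)$ and $\tau\in(0,1-y)$, the admissible values of $\alpha$ form the interval

$$\max(0,\tau+y-\delta)<\alpha<\min(\tau,1-\delta).$$

Since $\delta\le1/2$, its length is $\min\{\tau,\ \delta-y,\ 1-y-\tau\}$. Define

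$$g_y(\tau)=\frac{\tau}{\tau+y}\,\min\{\tau,\ \delta-y,\ 1-y-\tau\}.$$

Changing the order of integration, we obtain

$$\int_0^\delta\!\!\int_0^{1-y}g_y(\tau)\|u'(\tau)\|^2d\tau\,dy\ \le\ \frac{R^2}2+4\int_0^\delta\!\!\int_0^{1-y}g_y(\tau)\big[q(\tau+y)-q(\tau)\big]d\tau\,dy. \tag{15}$$

On $(0,1-y)$, the function $g_y$ is a product of two positive concave functions, hence log-concave. Each nonempty set $\{g_y>c\}$ is therefore an interval $(\tau_1,\tau_2)$. On such an interval,

$$\int_{\tau_1}^{\tau_2}\big[q(\tau+y)-q(\tau)\big]d\tau=\int_0^y\big[q(\tau_2+r)-q(\tau_1+r)\big]dr\le\kappa y.$$

Since $0\le g_y\le\delta-y$, integration over the level $c$ bounds the inner integral on the right of (15) by $\kappa y(\delta-y)$. The right side of (15) is thus at most $R^2/2+\frac23\kappa\delta^3$.

For $\tau\in[\delta,1-\delta]$ we have $g_y(\tau)\ge(\delta-y)\tau/(\tau+\delta)$. Hence the left side of (15) is at least $\delta^2/2$ times the left side of (9). This proves (9). □

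*Proof of Theorem 2:* If $R=0$ there is nothing to prove. If $\kappa\le96R^2$, then (7) gives $\ell\le\sqrt{385}\,C_{k+1}R\le20C_{k+1}R$. We may therefore assume $\kappa>96R^2>0$. Put

$$\delta=\Big(\frac{3R^2}{2\kappa}\Big)^{1/3}<\frac14,\qquad\delta_0=\frac{R}{\sqrt\kappa}<\delta.$$

(a) *The middle interval.* For this $\delta$, the right side of (9) equals $3R^2/\delta^2$. The Cauchy–Schwarz inequality gives

$$\ell([\delta,1-\delta])\le\frac{\sqrt3R}{\delta}\Big(1+\delta\ln\frac1\delta\Big)^{1/2}\le\frac{\sqrt3R}{\delta}+\frac{\sqrt3}2R\ln\frac1\delta.$$

Here $\sqrt3R/\delta=(2\sqrt3R\kappa)^{1/3}$, and $R\ln(1/\delta)\le R\delta^{-1/2}\le R^{2/3}\kappa^{1/6}$. Consequently

$$\ell([\delta,1-\delta])\le(2\sqrt3R\kappa)^{1/3}+R^{2/3}\kappa^{1/6}. \tag{16}$$

(b) *Dyadic intervals near the ends.* Suppose that $\delta_0/2\le y\le\alpha$ and $\beta=\alpha+2y\le1$. For $\tau\in[\alpha,\alpha+y]$,

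$$\tau\ln(\beta/\tau)\ge\tau(\beta-\tau)/\beta\ge y/3.$$

By (8) and the Cauchy–Schwarz inequality,

$$\ell([\alpha,\alpha+y])^2\le\tfrac32R^2+24\kappa y^2\le30\kappa y^2. \tag{17}$$

Let $y_j=2^{-j}\delta$, and let $j_0\ge1$ be the first index with $y_{j_0}\le\delta_0$. Then $y_{j_0}>\delta_0/2$. Apply (17) to $[y_j,2y_j]$ and $[1-2y_j,1-y_j]$ for $1\le j\le j_0$. These intervals contribute a total length of at most

$$12\sqrt\kappa\,\delta\le14R^{2/3}\kappa^{1/6}. \tag{18}$$

(c) *The two end intervals.* By (7), each of $(0,y_{j_0}]$ and $[1-y_{j_0},1]$ contributes at most $\sqrt5\,C_{k+1}R$. Adding this to (16) and (18) gives (10). □

*Proof of Theorem 3:* The upper bound follows from Theorem 2. For the lower bound, identify the nullspace of $A^{\mathrm T}$ isometrically with $\mathbb R^k$. Since $d\ne0$, every point has a unique decomposition $x=\bar x+u+sd+w$, with $w$ orthogonal to this nullspace and to $d$. We use costs of the form

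$$\gamma f(x)=F(u,s)+\|w\|^2.$$

Along the solution $w=0$. In the normalized time $T=\rho t$,

$$du/dT=-\nabla_uF(u,e^{-T}),\qquad q=\partial F/\partial s. \tag{19}$$

By translating $F$ in $u$, we may choose the initial value of $u$ freely. Below, $k$ is fixed, $N\to\infty$ through the integers, and all $o(1)$ terms are uniform in the indices.

(a) *A polygonal trajectory.* Let $M=N-\lceil\sqrt N\rceil$. For $0\le j\le M$, put

$$\sigma_j=1-j/N,\qquad s_j=\sigma_j^2,\qquad T_j=-\ln s_j,$$

and define $U_j\in\mathbb R^k$ by

$$U_j^i=\operatorname{dist}(j+i,\,2k\mathbb Z),\qquad i=1,\dots,k.$$

Let $U(T)$ be affine on each $[T_j,T_{j+1}]$, with $U(T_j)=U_j$, and let $U(T)=U_M$ for $T\ge T_M$.

Each coordinate stays in $[0,k]$ and changes by $\pm1$ on each segment. Thus $U$ has length $M\sqrt k$. At each interior vertex exactly one coordinate reverses direction, namely the one for which $k$ divides $j+i$.

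The function $r\mapsto(\operatorname{dist}(r,2k\mathbb Z)-k/2)^2$ has period $k$. Every vertex therefore has the same squared distance from $(k/2,\dots,k/2)$, namely

$$\sum_{r=0}^{k-1}(r-k/2)^2=\frac{k(k^2+2)}{12}.$$

Hence $U$ has diameter at most $D=\sqrt{k(k^2+2)/3}$.

Let $v_j$ be the velocity on $(T_j,T_{j+1})$, let $v_M=0$, and put $\Delta_j=v_j-v_{j-1}$. Since $N\sigma_j\ge\sqrt N$,

$$|v_j^i|=(1+o(1))\,N\sigma_j/2\qquad(j<M).$$

It follows that

$$\sum_i|\Delta_j^i|=(1+o(1))N\sigma_j\quad(0<j<M),\qquad\sum_i|\Delta_M^i|=O(N\sigma_M). \tag{20}$$

We claim that there are numbers $\Lambda_j=(1+o(1))N/(2\sigma_j)$ such that

$$|U^i(T)-U_j^i|\le\Lambda_j\,|e^{-T}-s_j|\qquad\text{for all }i\text{ and all }T\ge0. \tag{21}$$

Where $|e^{-T/2}-\sigma_j|\le k/N$, the slope of $U^i$ with respect to $s=e^{-T}$ is at most $(1+o(1))N/(2\sigma_j)$ in absolute value. Elsewhere, $|e^{-T}-s_j|\ge(1-o(1))2k\sigma_j/N$, while the left side of (21) is at most $k$. This proves the claim.

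(b) *A convex cost which generates it.* With $[r]_+=\max(r,0)$, define the convex function

$$F_0(u,s)=-v_0^{\mathrm T}u+\sum_{j=1}^M\sum_{i=1}^k\Big[\Lambda_j|\Delta_j^i|(s_j-s)-\Delta_j^i(u^i-U_j^i)\Big]_+. \tag{22}$$

Evaluate the brackets at $(U(T),e^{-T})$. By (21), the expression inside a bracket with index $j$ is nonpositive for $T\le T_j$ and nonnegative for $T\ge T_j$. Hence, for $T_j<T<T_{j+1}$, with $T_{M+1}=\infty$, the vector

$$-v_0-\Delta_1-\dots-\Delta_j=-v_j$$

is a subgradient of $F_0(\cdot,e^{-T})$ at $U(T)$. Thus $U$ solves the subgradient version of (19).

All slopes of $F_0$ with respect to $s$ lie in $[-K_N,0]$, where, by (20),

$$K_N=\sum_{j,i}\Lambda_j|\Delta_j^i|=(1+o(1))\,N^3/2. \tag{23}$$

(c) *Smoothing.* Fix $N$ and let $\eta>0$. Replace each $[r]_+$ in (22) by $\epsilon\ln(1+e^{r/\epsilon})$. For small $\epsilon$, this gives a real-analytic convex function $F_1$ with $0\le F_1-F_0\le\eta^2$ everywhere and $-K_N\le\partial F_1/\partial s\le0$. Put

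$$F(u,s)=F_1(u,s)+\eta\|u-U_M\|^2+\eta s^2.$$

The corresponding cost $f$ is real-analytic and strongly convex. Its solution satisfies $\kappa\le K_N+2\eta$.

Let $u(T)$ solve (19) with $u(0)=U_0$, and put $z=u-U$. Adding the gradient inequality for $F_1$ at $u$ to the subgradient inequality for $F_0$ at $U$ gives

$$z^{\mathrm T}\big(\nabla_uF_1(u,e^{-T})+dU/dT\big)\ge-\eta^2$$

for almost every $T$. Therefore

$$\frac{d}{dT}\|z\|^2\le2\eta^2-4\eta\,z^{\mathrm T}(z+U-U_M)\le2\eta^2-2\eta\|z\|^2+2\eta\|U-U_M\|^2.$$

The last term is at most $2\eta D^2$, and it vanishes for $T\ge T_M$. Hence $\|z(T)\|^2\le\eta(1+2T_MD^2)$ for all $T\ge0$. So $u\to U$ uniformly as $\eta\to0$.

Length is lower semicontinuous under uniform convergence. Choosing $\eta$ sufficiently small for each $N$, we obtain real-analytic strongly convex costs with

$$R\le(1+o(1))D,\qquad\kappa\le(1+o(1))\frac{N^3}2,\qquad\ell\ge(1-o(1))N\sqrt k. \tag{24}$$

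(d) *Scaling.* Replacing $F(u,s)$ by $\zeta^2F(u/\zeta,s)$, and scaling the initial value accordingly, multiplies $R$ and $\ell$ by $\zeta$ and $\kappa$ by $\zeta^2$. Choose $\zeta$ so that the first bound in (24) becomes $R_0$. Given a large $K$, take the largest $N$ for which the second bound is then at most $K$. Consecutive values of $N^3$ have ratio tending to $1$, so

$$\liminf_{K\to\infty}\frac{\mathcal L(R_0,K)^3}{R_0K}\ge\frac{2k^{3/2}}{D}=2\sqrt3\,\Big(1+\frac2{k^2}\Big)^{-1/2}.$$

This is the lower bound in (12). □

## References

[1] K. Tanabe, "A geometric method in nonlinear programming," *J. Optim. Theory Appl.*, vol. 30, pp. 181–210, 1980.

[2] H. Yamashita, "A differential equation approach to nonlinear programming," *Math. Program.*, vol. 18, pp. 155–168, 1980.

[3] M. P. Barbarosou and N. G. Maratos, "A nonfeasible gradient projection recurrent neural network for equality-constrained optimization problems," *IEEE Trans. Neural Networks*, vol. 19, no. 10, pp. 1665–1677, 2008.

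[4] F. Feppon, G. Allaire, and C. Dapogny, "Null space gradient flows for constrained optimization with applications to shape optimization," *ESAIM Control Optim. Calc. Var.*, vol. 26, art. 90, 2020.

[5] F. Goyens and F. Feppon, "The Riemannian landing method: From projected gradient flows to SQP," arXiv:2603.24309, 2026.

[6] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, pp. 769–783, 1998.

[7] A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," *Ann. Inst. Fourier*, vol. 67, 2017; arXiv:1412.8581.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.

[9] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, pp. 211–227, 1991.

[10] A. Daniilidis, O. Ley, and S. Sabourau, "Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions," *J. Math. Pures Appl.*, vol. 94, pp. 183–199, 2010.

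[11] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, pp. 1211–1239, 2015.

[12] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, no. 68, 2021.

[13] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *J. Funct. Anal.*, vol. 28, pp. 369–376, 1978.

[14] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[15] G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," *Adv. Math. Sci. Appl.*, vol. 6, pp. 377–418, 1996.

[16] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," *Proc. Amer. Math. Soc.*, vol. 147, pp. 2517–2531, 2019.
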